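# Identification Through the Auxiliary Parameter of the Jackknife K-Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jackknife K-test of Navjeevan (2023) is robust to weak identification provided one can estimate the conditional slope of the endogenous variable on the structural error. In practice this slope is fitted on the instruments, their powers and their interactions. I show that a polynomial model for the slope is itself an identifying restriction. Even when every instrument is irrelevant, either the error covariance matrix varies only by a scalar factor, or at most four values of the structural parameter fit the model. The bound is sharp and does not depend on the degree or on the number of instruments. If the instruments have full support, any nonconstant slope gives point identification. I construct confidence sets that use this information and allow many more instruments than observations. For a sparse slope of degree $d$ and heteroskedasticity of size $\eta$, the minimax expected length is of order $\min\{1,(\sqrt n\,\eta^{d+1})^{-1/(2d+1)}\}$, up to a factor logarithmic in the number of instruments.

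**Keywords:** Instrumental Variables, Weak Identification, Identification Through Heteroskedasticity

**JEL Codes:** C12, C26, C55

## 1. Introduction

Identification-robust tests are available for few instruments (Kleibergen 2002, 2005) and for many (Mikusheva and Sun 2022; Matsushita and Otsu 2024). The jackknife K-test of Navjeevan (2023) covers both cases, as well as more instruments than observations. It does so by removing the structural error $\varepsilon$ from the endogenous variable $x$ one observation at a time. This requires the slope $\rho(z)$ of $x$ on $\varepsilon$ given the instruments $z$. The slope is assumed to lie within $o(n^{-1/2})$ of a sparse combination of dictionary terms and is fitted by LASSO. The dictionaries in that paper's simulations consist of polynomials of degree at most three.

This assumption has been treated as a regularity condition, to be defended or avoided (Lim, Wang and Zhang 2026). I ask what it says about the structural parameter $\beta$. Each candidate value $b$ produces its own error $y-xb$ and hence its own slope function. The assumption says that the slope at the true value is simple. How many other values can have a simple slope too?

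Very few can. Take one endogenous variable and continuously distributed instruments, which may all be irrelevant. Then one of two things happens. Either the conditional second moment matrix of $(y,x)$ is a scalar function times a fixed matrix, in which case the slope is a constant. Or at most **four** values of $b$ have a polynomial slope, whatever its degree and however many instruments it involves. With full support a nonconstant slope identifies $\beta$ uniquely. The simulation design of Navjeevan (2023) is of this kind, and under the polynomial model it remains point identified when its first stage is set to zero.

I then determine how much of this information can be used in a finite sample. The confidence set is built from the own-observation terms that the jackknife deletes. For a sparse slope of degree $d$ its expected length is at most of order
$$
\left(\frac{\sqrt{\log(2d_z)/n}}{\eta^{\,d+1}}\right)^{1/(2d+1)},
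$$
where $d_z$ is the number of instruments and $\eta$ is the distance from the scalar case. Neither a first stage nor any smoothness of the error variances is needed. A lower bound shows that both exponents are sharp. For a linear slope and fixed $d_z$, the parameter becomes learnable once $\eta\gg n^{-1/4}$, and the worst-case rate for fixed $\eta$ is $n^{-1/6}$.

For sparse polynomial slopes this yields a dichotomy. If $\eta\to0$, a single least squares coefficient can replace the LASSO step of the jackknife K-test. If $\eta$ stays away from zero, the assumption that justifies the LASSO step already confines $\beta$ to a set of vanishing length.

The closest earlier work is on identification through heteroskedasticity. A constant slope gives the model of Rigobon (2003), with its two solutions; see also Sentana and Fiorentini (2001) and, for variances driven by covariates, Milunovich (2026). Lewbel (2012) assumes that the product of the errors is uncorrelated with the instruments, and Klein and Vella (2010) assume that their conditional correlation is constant. Each of these models holds some link between the errors fixed. Here the link is an unknown function of the instruments with any number of coefficients. Lewis (2022) and Akbal and Dovì (2026) develop robust inference based on heteroskedasticity, and slow rates under higher-order identification appear in Rotnitzky et al. (2000) and Dovonon and Renault (2013). I know of no earlier version of the four-point bound or of the minimax rate.

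The identification comes from functional form, and it inherits the fragility of sparsity assumptions described by Kolesár, Müller and Roelsgaard (2026). A researcher who trusts the slope model can use the results to gain power. One who does not can read them as a measure of how strong that model is. They do not contradict the validity of the jackknife K-test.

Section 2 sets out the model and the confidence set. Section 3 studies identification, Section 4 gives the bounds on length, and Section 5 treats weak heteroskedasticity. Proofs are in the Appendix.

**Notation.** $\mathbb E_n$ is the sample average and $\operatorname{len}$ is Lebesgue measure on $\mathbb R$. I fix integers $d\ge0$ and $s\ge1$ and a constant $c\ge20$. Constants $C,C_0,C_1$ depend only on $(c,d,s)$, and $C$ may change from line to line.

## 2. Model and Setup

The model is
$$
y=x'\beta+\varepsilon,\qquad x=\Pi(z)+v,\qquad \mathbb E[\varepsilon\mid z]=0,\qquad \mathbb E[v\mid z]=0,
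$$
with $x\in\mathbb R^{d_x}$ and $z\in\mathbb R^{d_z}$. If the instrument list contains powers or interactions, $z$ denotes the underlying variables. Let $W=(y,x')'$, and assume that $M(z)=\mathbb E[WW'\mid z]$ is finite and positive definite almost surely. For a candidate value $b$ define
$$
\varepsilon(b)=y-x'b,\qquad Q(z,b)=\mathbb E[\varepsilon(b)^2\mid z],\qquad
\rho_b(z)=\frac{\mathbb E[x\,\varepsilon(b)\mid z]}{Q(z,b)}=-\tfrac12\nabla_b\log Q(z,b).
\tag{2.1}
$$
The auxiliary parameter is $\rho=\rho_\beta$. When $d_x=1$, the jackknife K-statistic for $H_0:\beta=b$ is
$$
\mathrm{JK}(b)=\frac{\big(\sum_i\varepsilon_i(b)\widehat\Pi_i\big)^2}{\sum_i\varepsilon_i(b)^2\widehat\Pi_i^2},\qquad
\widehat\Pi_i=\sum_{j\ne i}h_{ij}\{x_j-\hat\rho(z_j)\varepsilon_j(b)\},
\tag{2.2}
$$
where the weights $h_{ij}$ depend only on the instruments and $\hat\rho$ estimates $\rho_b$.

Say that $M$ has *constant shape* if $M(z)=\omega(z)M_0$ almost surely, for a scalar function $\omega$ and a fixed matrix $M_0$. Every $\rho_b$ is then constant. The leading case below is $\Pi\equiv0$, where $M(z)$ is the covariance matrix of the reduced-form errors. In that case every $b$ satisfies $\mathbb E[\varepsilon(b)\mid z]=0$, so tests that rely on this restriction alone have no power (compare Dufour 1997).

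### 2.1. Test Statistic

Let $d_x=1$ and $z\in[-1,1]^{d_z}$, and let $m$ range over all monomials in $z$, including $1$. For a power series $f=\sum_m f_m m$ and an integrable random variable $U$, put
$$
\|f\|_A=\sum_m 2^{\deg m}|f_m|,\qquad \|U\|_*=\sup_m 2^{-\deg m}\,|\mathbb E[m(z)U]|.
$$
For a matrix, $\|\cdot\|_*$ is the maximum over entries. On polynomials of degree at most $d$, $\|\cdot\|_A$ is equivalent to the $\ell_1$ norm of the coefficients. Also $\|U\|_*=0$ exactly when $\mathbb E[U\mid z]=0$.

The slope model $\mathcal S$ is the set of polynomials $p$ that have degree at most $d$, involve at most $s$ of the instruments, and satisfy $\|p\|_A\le c$. Define
$$
G(b)=\min_{p\in\mathcal S}\big\|\varepsilon(b)\{x-p(z)\varepsilon(b)\}\big\|_*,
$$
and let $\widehat G(b)$ be the same expression with $\mathbb E_n$ in place of $\mathbb E$. For $\kappa\ge1$ the confidence set is
$$
\widehat{\mathcal C}=\{b\in[-c,c]:\widehat G(b)\le\kappa\delta_n\},\qquad \delta_n=\sqrt{\log(2d_z)/n}.
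$$
The numerator in (2.2) pairs the error of observation $i$ with the partialled-out regressor of each $j\neq i$. The statistic $\widehat G$ uses only the pairs with $j=i$. Its form combines a complete family of test functions (Bierens 1982) with a sup-norm constraint (Candès and Tao 2007). I make no claim about its computational cost.

### 2.2. Combination with the Jackknife K-Test

If $\kappa\to\infty$, then $\widehat{\mathcal C}$ covers $\beta$ with probability tending to one. Intersecting it with the jackknife K confidence set therefore leaves the asymptotic coverage of the latter unchanged, as in the power enhancement of Fan, Liao and Yao (2015). The intersection inherits every upper bound below.

## 3. Identification

Let $\mathcal B$ be the set of $b$ for which each coordinate of $\rho_b$ is almost surely equal to a polynomial in $z$. No bound on degree or sparsity is imposed. In the model with a polynomial slope, $\mathcal B$ contains the identified set, and the two coincide when $\Pi\equiv0$.

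**Theorem 1 (Identification).** *Suppose that $\beta\in\mathcal B$.*

*(i) If the support of $z$ contains a translate of a nonempty open cone, then $(b-\beta)'\rho(z)$ is almost surely constant for every $b\in\mathcal B$. In particular, $\mathcal B=\{\beta\}$ if no nontrivial linear combination of the coordinates of $\rho$ is constant.*

*(ii) Let $d_x=1$, and suppose that no nonzero polynomial vanishes on the support of $z$. Then either $M$ has constant shape and $\mathcal B=\mathbb R$, or $\mathcal B$ has at most four points. Four points can occur.*

The condition in (i) resembles the usual rank condition, with variation in $\rho$ taking the place of variation in the first stage. In Section 4 of Navjeevan (2023) the underlying instruments are Gaussian and $\rho(z)=\varrho_2(1+z_1)$ with $\varrho_2\ne0$, so (i) applies.

To see four points, let $\Pi\equiv0$, let $z$ be uniform on $[-\frac12,\frac12]$, and take $Q(z,b)=(1+z)b^2+4(1-z)(b-3)^2$. Then (2.1) gives
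$$
\rho_0=\frac13,\qquad \rho_2=\frac{1-3z}{4},\qquad \rho_3=-\frac13,\qquad \rho_6=\frac{z-3}{12}.
$$

**Remark 3.1.** The direction of the regression matters. For $d_x=1$ the reverse slope $\mathbb E[x\varepsilon(b)\mid z]/\mathbb E[x^2\mid z]$ changes with $b$ only by an additive constant. A polynomial model for it says nothing about $\beta$.

**Remark 3.2.** Other dictionaries obey a weaker bound. Let $d_x=1$ and let $w(z)$ be the root of $Q(z,\cdot)$ in the upper half-plane, so that $\rho_b(z)=\operatorname{Re}\{1/(w(z)-b)\}$. Let $\mathcal F$ be a $K$-dimensional function space containing the constants, and suppose $w(z)$ is not almost surely confined to $K$ values. Then $\rho_b\in\mathcal F$ for at most $2K$ values of $b$.

Indeed, suppose there were $2K+1$ such values. Outside the null sets involved, choose $K+1$ points $z^k$ with distinct roots, and weights $a_k$, not all zero, with $\sum_k a_kf(z^k)=0$ for all $f\in\mathcal F$. The rational function $b\mapsto\sum_ka_k\rho_b(z^k)$ is nonzero because it has a pole. Its numerator has degree at most $2K$ because $\sum_ka_k=0$, so it cannot have $2K+1$ zeros. The condition on $w$ excludes a saturated dictionary for discrete instruments, which restricts nothing.

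## 4. Length of the Confidence Set

From now on $d_x=1$ and the observations are i.i.d. from a distribution $P$, which may change with $n$.

### 4.1. Assumptions

**Assumption 1 (Moments).** $z\in[-1,1]^{d_z}$, $\mathbb E\|W\|^4\le c$, and the eigenvalues of $M(z)$ lie in $[c^{-1},c]$.

**Assumption 2 (Slope Model).** $|\beta|\le c$, $\mathbb E[\varepsilon(\beta)\mid z]=0$, and $\mathbb E[(\rho(z)-p^\circ(z))^2]\le c/n$ for some $p^\circ\in\mathcal S$.

**Assumption 3 (Design).** The distribution of every subvector of at most $3s$ instruments is at least $c^{-1}$ times the uniform distribution on the corresponding cube.

Assumption 2 allows an approximation error of the order used by Navjeevan (2023), but holds the sparsity and the $\ell_1$ norm fixed. The error variances may be discontinuous and may depend on all the instruments. I measure the distance from constant shape by
$$
\eta=\eta(P)=\inf_{\omega,M_0}\|M(z)-\omega(z)M_0\|_*,
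$$
where $\omega$ ranges over integrable functions and $M_0$ over symmetric matrices.

### 4.2. Upper and Lower Bounds

**Theorem 2 (Coverage and Length).** *Under Assumptions 1–3, for all $n$, $d_z$ and $\kappa\ge1$,*
$$
\Pr(\beta\notin\widehat{\mathcal C})\le\frac C\kappa,\qquad
\mathbb E\operatorname{len}(\widehat{\mathcal C})\le C\min\Big\{1,\Big(\frac{\kappa\delta_n}{\eta^{d+1}}\Big)^{1/(2d+1)}\Big\}.
$$

The bound concerns total length, since by Theorem 1 the diameter need not shrink.

**Theorem 3 (Lower Bound).** *Let $0<\eta_0\le1/72$. Let $\mathcal C$ be any confidence set with coverage at least $1/2$ at every $(P,\beta)$ that satisfies Assumptions 1–3 and $\eta(P)\ge\eta_0$. Then at one such $P$,*
$$
\mathbb E\operatorname{len}(\mathcal C)\ge C^{-1}\min\Big\{1,\Big(\frac{n^{-1/2}}{\eta_0^{d+1}}\Big)^{1/(2d+1)}\Big\}.
$$

With $\kappa$ a large constant, the two bounds agree up to constants for fixed $d_z$. In general they differ by at most a power of $\log(2d_z)$, and I do not know whether that factor is needed.

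**Remark 4.1.** Slow convergence near $\beta$ is exceptional. Write $\sigma^2=Q(z,\beta)$ and
$$
\dot\rho=\partial_b\rho_b|_{b=\beta}=2\rho^2-\mathbb E[x^2\mid z]/\sigma^2 .
$$
Let $\iota$ be the infimum of $\|\sigma^2(\dot\rho-q)\|_*$ over polynomials $q$ of degree at most $d$. The conditional moment in $G(\beta+t)$ is $Q(z,\beta+t)(\rho_{\beta+t}-p)$. It equals $\sigma^2(1-2tp^\circ)(p^\circ-p+t\dot\rho)$ up to an $L^1$ error of at most $C(t^2+n^{-1/2})$. For $|t|\le1/(4c)$ we have $\|1/(1-2tp^\circ)\|_A\le2$, so (B.1) below gives
$$
G(\beta+t)\ge\iota|t|/2-C(t^2+n^{-1/2}).
$$
If $\iota$ is bounded away from zero, Lemma B.1 then shows that the part of $\widehat{\mathcal C}$ in a small fixed neighborhood of $\beta$ has radius $O_p(\kappa\delta_n)$.

**Remark 4.2.** A fast-growing degree removes the information. In the design used for Theorem 3, every $\rho_b$ with $|b|\le1$ is uniformly within $2^{-d}$ of an element of $\mathcal S$. All these values satisfy Assumption 2 once $d\ge\log_2n$.

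### 4.3. Dropping Sparsity

The constants above depend on $s$. The four-point bound survives when only the $\ell_1$ constraint is kept, in which case $\widehat G(b)$ is the value of a convex program. Below, $z_1$ is any one instrument, not necessarily known to the researcher, and $z_{-1}$ collects the others.

**Theorem 4 (Four Intervals).** *Define $\mathcal S$ without the limit on the number of instruments. Let Assumptions 1 and 2 hold along a sequence with $\kappa\to\infty$ and $\kappa\delta_n\to0$. Suppose that the distribution of $z_1$ given $z_{-1}$ is at least $c^{-1}$ times the uniform distribution on $[-1,1]$, and that $\mathbb E\operatorname{Var}(\rho(z)\mid z_{-1})\ge c^{-1}$. Then for each $\epsilon>0$, with probability tending to one, $\widehat{\mathcal C}$ contains $\beta$ and is covered by four intervals of length $2\epsilon$.*

## 5. The Jackknife K-Test Under Weak Heteroskedasticity

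Theorem 2 is uninformative when $\eta$ is very small. In that case there is almost no slope function to estimate. Let $\tilde\rho=\mathbb E_n[x_i\varepsilon_i]/\mathbb E_n[\varepsilon_i^2]$ be the pooled slope under the null. Let $\widehat\Pi_i$ and $\widehat\Pi^I_i$ be the first-stage estimates in (2.2) at $b=\beta$, computed with $\tilde\rho$ and with the true $\rho(\cdot)$ respectively.

**Theorem 5 (Pooled Slope).** *Under Assumptions 1–3 there is a number $\bar\rho$ with $\{\mathbb E(\rho(z)-\bar\rho)^2\}^{1/2}\le C(\eta+n^{-1/2})$. If the weights are scaled so that $\max_j\sum_{i\ne j}h_{ij}^2\le c$, then*
$$
\Big|\frac1{\sqrt n}\sum_i\varepsilon_i(\widehat\Pi_i-\widehat\Pi_i^I)\Big|
+\Big\{\frac1n\sum_i\varepsilon_i^2(\widehat\Pi_i-\widehat\Pi_i^I)^2\Big\}^{1/2}=O_p(\eta+n^{-1/2}).
$$

These are the two errors that Navjeevan (2023, Section 5.1) requires to vanish, and the bound on the weights corresponds to the balanced-design condition there. So the pooled slope suffices whenever $\eta\to0$. Meanwhile $\beta$ is confined to a set of vanishing length whenever $\eta\gg\delta_n^{1/(d+1)}$. If $\delta_n\to0$ the two regimes overlap, and every sequence has a subsequence in one of them.

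## 6. Conclusion

A polynomial model for the conditional slope restricts a scalar structural parameter to at most four values, unless the second moment matrix has constant shape. For sparse slopes I have found the rate at which this restriction can be learned, up to a logarithm of the number of instruments. The sharp rate when the sparsity or the $\ell_1$ norm of the slope grows with the sample remains open.

## Appendix A. Proof of Theorem 1

For part (i), take $b\in\mathcal B$ and consider the polynomials $f=1-(b-\beta)'\rho$ and $g=1+(b-\beta)'\rho_b$. Since $\varepsilon(b)=\varepsilon(\beta)-x'(b-\beta)$,
$$
\mathbb E[\varepsilon(\beta)\varepsilon(b)\mid z]=Q(z,\beta)f(z)=Q(z,b)g(z).
\tag{A.1}
$$
By Cauchy–Schwarz, $0\le fg\le1$ almost surely, and hence on the whole support. A nonconstant polynomial is unbounded on a translate of an open cone, because its leading form is nonzero in some direction of the cone. So $fg$ is constant. If the constant is nonzero, both factors are constant. If it is zero, one factor is the zero polynomial, and (A.1) gives $f=0$ almost surely. This proves (i).

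Part (ii) follows from the next lemma and the example in Section 3. Given five points of $\mathcal B$, apply the lemma to a set $S$ of probability one on which $M$ is positive definite and the five slopes equal their polynomials. The closure of $S$ contains the support. The degree count in the proof is in the spirit of the Mason–Stothers theorem.

**Lemma A.1.** *Let $S\subset\mathbb R^k$ be a set on which no nonzero polynomial vanishes. For $z\in S$ let $Q(z,\cdot)$ be a real polynomial of degree two without real zeros. Suppose that, for five distinct reals $b_j$ and polynomials $p_j$,*
$$
\partial_tQ(z,b_j)+2p_j(z)Q(z,b_j)=0\qquad\text{for all }z\in S.
\tag{A.2}
$$
*Then the polynomials $Q(z,\cdot)$, $z\in S$, are all proportional.*

*Proof.* View (A.2) as five linear equations in the three coefficients of a quadratic. Their matrix $L(z)$ has polynomial entries.

The $j$th equation is nontrivial, since $t-b_j$ violates it, and it is satisfied by $(t-b_j)^2$. If $L(z)$ had rank one, the five equations would share a two-dimensional kernel containing the three independent quadratics $(t-b_j)^2$, $j=1,2,3$. So the rank is at least two for every $z$. On $S$ it is exactly two. The $3\times3$ minors therefore vanish on $S$, and so they vanish identically.

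It follows that there is a nonzero solution
$$
P(z,t)=A_0(z)+A_1(z)t+A_2(z)t^2
$$
whose coefficients are polynomials with no common nonconstant factor. At each $z\in S$, $P(z,\cdot)$ is a multiple of $Q(z,\cdot)$, and at some $z\in S$ the multiple is nonzero. Hence the polynomials $P_j=P(\cdot,b_j)$ and $\mathfrak D=A_1^2-4A_0A_2$ are nonzero. Let $N=\max_i\deg A_i$. I use three facts.

1. Each $P_j$ divides $\mathfrak D$, because $\mathfrak D=(\partial_tP(\cdot,b_j))^2-4A_2P_j=4P_j(p_j^2P_j-A_2)$.
2. The $P_j$ are pairwise coprime. A common factor of $P_j$ and $P_l$ also divides $\partial_tP(\cdot,b_j)=-2p_jP_j$. Each $A_i$ is a real linear combination of these three polynomials, so the factor divides every $A_i$.
3. At least three of the $P_j$ have degree $N$. The part of $P(z,t)$ homogeneous of degree $N$ in $z$ is nonzero and at most quadratic in $t$, so it vanishes identically for at most two values of $t$.

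By the first two facts, $\prod_jP_j$ divides $\mathfrak D$. Thus $3N\le\deg\mathfrak D\le2N$, so $N=0$ and $P$ does not depend on $z$. ∎

## Appendix B. Proof of Theorem 2

Expanding in monomials gives
$$
\sup_{[-1,1]^{d_z}}|f|\le\|f\|_A,\qquad \|fg\|_A\le\|f\|_A\|g\|_A,\qquad |\mathbb E[fU]|\le\|fU\|_*\le\|f\|_A\|U\|_*.
\tag{B.1}
$$
Also $\|U\|_*=\|\mathbb E[U\mid z]\|_*\le\mathbb E|U|$. The theorem rests on two lemmas.

**Lemma B.1 (Sampling Error).** *Under Assumption 1, $Z=\sup_{|b|\le c}|\widehat G(b)-G(b)|$ satisfies $\mathbb EZ\le C\delta_n$, with $C$ not depending on $s$.*

**Lemma B.2 (Near Solutions).** *Under Assumptions 1 and 3, if $\eta>0$ then for every $\delta>0$,*
$$
\operatorname{len}\{b\in[-c,c]:G(b)\le\delta\}\le C(\delta/\eta^{d+1})^{1/(2d+1)}.
$$

By Assumption 2, $G(\beta)\le\mathbb E[Q(z,\beta)|\rho-p^\circ|]\le C\delta_n$. Lemma B.1 and Markov's inequality then give the coverage bound. Next, $\widehat{\mathcal C}\subset\{G\le\kappa\delta_n+Z\}$. Lemma B.2, Jensen's inequality and $\operatorname{len}(\widehat{\mathcal C})\le2c$ give the length bound.

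### B.1. Proof of Lemma B.1

We can write $\varepsilon(b)\{x-p\,\varepsilon(b)\}=\sum_{j,l}f_{jl}(z)W_jW_l$ with $\|f_{jl}\|_A\le C$. The last inequality in (B.1) also holds with $\mathbb E_n-\mathbb E$ in place of $\mathbb E$. Therefore
$$
Z\le C\sum_{j,l}\sum_{k\ge0}2^{-k}\max_{\deg m=k}|(\mathbb E_n-\mathbb E)[m(z)W_jW_l]|.
$$
There are at most $d_z^k$ monomials of degree $k$, each bounded by one. By symmetrization and the maximal inequality for Rademacher sums, the maximum has expectation at most $2\{2c\log(2d_z^k)/n\}^{1/2}$. Summing over $k$ gives the result. ∎

### B.2. A Lemma on Rational Functions

For distinct nodes $u_0,\dots,u_{d+1}$, let $a_k=1/\prod_{l\ne k}(u_k-u_l)$ be the divided-difference weights. They satisfy $\sum_ka_kq(u_k)=0$ for every polynomial $q$ of degree at most $d$. In particular $\sum_ka_k=0$.

Choose the nodes so that no nonempty proper subset of the weights sums to zero. This is possible because each such sum is a nonzero rational function of the nodes: it diverges when a node outside the subset approaches one inside. After an affine change and relabeling, $0=u_0<\dots<u_{d+1}=1$. These nodes are fixed from now on.

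**Lemma B.3.** *Let $\mathcal K$ be a compact subset of the open upper half-plane. For $w_0,\dots,w_{d+1}\in\mathcal K$ with $\ell=\max_k|w_k-w_0|>0$, put*
$$
D(t)=\sum_ka_k\Big(\frac1{t-w_k}+\frac1{t-\bar w_k}\Big).
$$
*Then $\operatorname{len}\{t\in[0,1]:|D(t)|\le\delta\}\le C(\delta/\ell^{d+1})^{1/(2d+1)}$, where $C$ depends only on $d$ and $\mathcal K$.*

*Proof.* Write $D=N/R$ with $R(t)=\prod_k(t-w_k)(t-\bar w_k)$. Since $\sum_ka_k=0$, the real polynomial $N$ has degree at most $2d+2$. Let $\|N\|$ be its largest coefficient in absolute value.

*Step 1: $\|N\|\ge\ell^{d+1}/C$.* This is a power-sum argument of Turán's type. Integrate $(t-w_0)^jD(t)$ over a fixed contour in the upper half-plane that surrounds $\mathcal K$. The residue theorem gives
$$
\Big|\sum_ka_k(w_k-w_0)^j\Big|\le C\|N\|,\qquad 0\le j\le d+1.
$$
The vector $v_k=(w_k-w_0)/\ell$ lies in the compact set $\{v_0=0,\ \max_k|v_k|=1\}$. On that set the sums $\sum_ka_kv_k^j$, $0\le j\le d+1$, cannot all vanish. If they did, Vandermonde's determinant would force the weights to sum to zero within each group of equal $v_k$. There are at least two groups, so this contradicts the choice of nodes. By compactness one of the sums has modulus at least $1/C$. Since $\ell$ is bounded, the claim follows.

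*Step 2: $N$ has no real zero of order $2d+2$.* On the real line, $D$ is the derivative of $\sum_ka_k\log|t-w_k|^2$, which tends to zero at $\pm\infty$. Hence $\int_{\mathbb R}N/R=0$.

Let $\mathcal N$ be the set of real polynomials $F$ of degree at most $2d+2$ with $\|F\|=1$ and $\int_{\mathbb R}F/R=0$ for some choice of the $w_k$ in $\mathcal K$. It is compact, by dominated convergence and the bound $|F/R|\le C/(1+t^2)$. Every $F\in\mathcal N$ changes sign, so it is not a multiple of $(t-t_0)^{2d+2}$. By compactness,
$$
\max_{0\le j\le2d+1}|F^{(j)}(t)|\ge1/C_0\qquad\text{for all }F\in\mathcal N,\ t\in[0,1].
$$

*Step 3: the sublevel set.* Take $F=N/\|N\|\in\mathcal N$. By Step 1, on $[0,1]$ the inequality $|D|\le\delta$ implies $|F|\le\epsilon:=C\delta/\ell^{d+1}$. We may assume $\epsilon<1/C_0$, since otherwise the lemma is trivial. The set $\{|F|\le\epsilon\}\cap[0,1]$ is then covered by the sets $\{|F^{(j)}|\ge1/C_0\}$, $1\le j\le2d+1$. Each is a union of boundedly many intervals.

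The standard sublevel estimate (Carbery, Christ and Wright 1999) states that, on an interval where a smooth real function satisfies $|f^{(j)}|\ge1$, the set $\{|f|\le\epsilon\}$ has length at most a constant depending on $j$ times $\epsilon^{1/j}$. Applying it to $C_0F$ on each interval gives total length at most $C\epsilon^{1/(2d+1)}$. ∎

### B.3. Proof of Lemma B.2

The plan is to use two near solutions to replace $M(z)$, which may be rough, by a smooth surrogate, and then to apply Lemma B.3 along a line segment.

We may assume $\delta\le\eta^{d+1}$. Split $[-c,c]$ into boundedly many closed intervals of length at most $1/(2c)$. Let $E$ be the part of $\{G\le\delta\}$ in one of them, assumed nonempty. It is compact because $G$ is continuous. Write $b_1=\min E$ and $b_1+\Delta=\max E$.

Let $K\ge1$ be a large constant, chosen in Steps 2 and 3. Note that $\eta\le c$. If $\Delta\le K\delta/\eta$, then $\operatorname{len}E\le Kc^d\delta/\eta^{d+1}$ and we are done. So assume
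$$
\delta/\Delta\le\eta/K\le c/K.
\tag{B.2}
$$

Let
$$
\widetilde M(z)=\begin{pmatrix}\sigma^2&\gamma\\ \gamma&\mu\end{pmatrix}
$$
be the conditional second moment matrix of $(\varepsilon(b_1),x)$. Its eigenvalues lie in $[1/C_0,C_0]$. If $N$ is a polynomial of degree at most $3d$ in at most $3s$ instruments, then Assumption 3 and the equivalence of norms in finite dimensions give $\|N\|_A^2\le C\,\mathbb E[N^2\sigma^2]$. With (B.1) this yields
$$
\|N\|_A\le C\|N\sigma^2\|_*.
\tag{B.3}
$$
The conditional moment that appears in $G(b_1+t)$ is
$$
U(t,p)=(1+2tp)\gamma-p\sigma^2-t(1+tp)\mu .
$$
For $0\le t\le\Delta$ and $p\in\mathcal S$ we have $\|tp\|_A\le1/2$.

*Step 1: the surrogate.* Choose $p_0,p_1\in\mathcal S$ with $\|U(0,p_0)\|_*\le\delta$ and $\|U(\Delta,p_1)\|_*\le\delta$. Define
$$
g=1+\Delta p_1,\qquad \tau=\frac{(1+2\Delta p_1)p_0-p_1}{\Delta g},\qquad M^\circ(z)=\begin{pmatrix}1&p_0\\ p_0&\tau\end{pmatrix}.
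$$
Direct calculation gives
$$
\Delta g\,(\tau\sigma^2-\mu)=U(\Delta,p_1)-(1+2\Delta p_1)U(0,p_0).
$$
A geometric series shows that $\|1/g\|_A\le2$. Hence
$$
\|\gamma-p_0\sigma^2\|_*\le\delta,\qquad \|\mu-\tau\sigma^2\|_*\le6\delta/\Delta,
\tag{B.4}
$$
and (B.2) gives $\|\widetilde M-\sigma^2M^\circ\|_*\le6\eta/K$. In particular $\|\tau\sigma^2\|_*\le7c$. Applying (B.3) to the polynomial $g\tau$ gives $\|\tau\|_A\le C$, with $C$ independent of $K$.

*Step 2: the surrogate is uniformly positive definite on the cube.* Fix a unit vector $\nu$, and put $F=\nu'M^\circ\nu$ and $\lambda=1/(4C_0^2)$. Then $\|F\|_A\le C_1$, where we take $C_1\ge1$. So $F$ is bounded by $C_1$ and is $C_1$-Lipschitz in the maximum norm. It involves at most $2s$ instruments.

Suppose $F<\lambda$ at some point of the cube. By Assumption 3, $\Pr(F\le2\lambda)\ge\pi$ for a constant $\pi>0$ depending only on $(c,d,s)$. By Weierstrass's theorem, fix a polynomial $\psi$ that is nonnegative on $[-C_1,C_1]$, at least $1$ on $[-C_1,2\lambda]$, and at most $\lambda\pi/(C_0^2C_1)$ on $[4\lambda,C_1]$. Since $\nu'\widetilde M\nu\ge4\lambda\sigma^2$,
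$$
\mathbb E\big[\psi(F)\,\nu'(\widetilde M-\sigma^2M^\circ)\nu\big]\ge\mathbb E\big[\psi(F)\sigma^2(4\lambda-F)\big]\ge\frac{2\lambda\pi}{C_0}-\frac{\lambda\pi}{C_0}.
$$
By (B.1), the left side is at most $12c\|\psi(F)\|_A/K\le C/K$. This is a contradiction for large $K$. So the smallest eigenvalue of $M^\circ$ is at least $\lambda$ everywhere on the cube.

It follows that
$$
Q^\circ(z,t):=1-2tp_0(z)+t^2\tau(z)=\tau(z)|t-w(z)|^2,
$$
where $w(z)$ lies in a compact subset of the upper half-plane that depends only on $(c,d,s)$.

*Step 3: the surrogate varies.* Fix a point $z^0$ of the cube, and let $\theta$ be the largest absolute entry of $M^\circ(z)-M^\circ(z^0)$ over the cube. The matrix $\sigma^2(z)M^\circ(z^0)$ has constant shape, and $M=T\widetilde MT'$ for a bounded constant matrix $T$. Therefore $\eta\le C(\eta/K+\theta)$. For large $K$ this gives $\theta\ge\eta/C$.

The entries $\tau=|w|^{-2}$ and $p_0=\operatorname{Re}(1/w)$ are Lipschitz functions of $w$ on the compact set above. So there is a point $z^1$ of the cube with $|w(z^1)-w(z^0)|\ge\eta/C$.

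*Step 4: conclusion.* Let $b_1+t\in E$, and choose $p\in\mathcal S$ with $\|U(t,p)\|_*\le\delta$. Put
$$
V=-\tfrac12\partial_tQ^\circ-pQ^\circ=(1+2tp)p_0-p-t(1+tp)\tau .
$$
Then
$$
U(t,p)-\sigma^2V=(1+2tp)(\gamma-p_0\sigma^2)-t(1+tp)(\mu-\tau\sigma^2).
$$
Since $t\le\Delta$, (B.4) gives $\|\sigma^2V\|_*\le12\delta$. The function $gV$ is a polynomial of degree at most $3d$ in at most $3s$ instruments. By (B.3), $|V|\le C\delta$ on the cube. Since $Q^\circ\ge\lambda$,
$$
|\partial_t\log Q^\circ(z,t)+2p(z)|\le C\delta\qquad\text{for every }z\text{ in the cube.}
$$
Evaluate this at the points $z^0+u_k(z^1-z^0)$ and sum with weights $a_k$. The terms in $p$ cancel, because $p$ has degree at most $d$ along the segment. What remains is $|D(t)|\le C\delta$, where $D$ is the function in Lemma B.3 formed from the values of $w$ at these points.

This function $D$ does not depend on $p$ or on the chosen point of $E$, and Step 3 gives $\ell\ge\eta/C$. Lemma B.3 now bounds $\operatorname{len}E$ as required. ∎

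## Appendix C. Proof of Theorem 3

Put $a=36\eta_0\le1/2$. Under $P_0$, let $z$ be uniform on the cube and let
$$
(y,x)\mid z\sim N\big(0,\operatorname{diag}(1,\,1+az_1)\big).
$$
The eigenvalues of $M$ lie in $[\frac12,\frac32]$ and $\mathbb E\|W\|^4\le13$. Assumptions 1–3 hold with $\beta=0$ and $\rho=0$.

The expectations of $(y^2,x^2)$ against $1$ and $z_1/2$ form the matrix
$$
\begin{pmatrix}1&1\\0&a/6\end{pmatrix}.
$$
For any $\omega(z)M_0$ the corresponding matrix is singular. If the two differ entrywise by at most $e\le1/4$, expanding the determinant gives $a/6\le(2+a/6)e+2e^2\le3e$. Hence $\eta(P_0)\ge a/18=2\eta_0$.

For $0<|b|\le1$ let $\theta=ab^2/(1+b^2)\le1/4$. Under $P_0$,
$$
\rho_b=-\frac{b(1+az_1)}{1+b^2(1+az_1)}=-\frac b{1+b^2}+\frac1{b(1+b^2)}\sum_{k\ge1}(-\theta z_1)^k .
$$
Let $p_b$ be this series truncated at degree $d$. Then $\|p_b\|_A\le3$, so $p_b\in\mathcal S$, and
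$$
\sup_z|\rho_b-p_b|\le\zeta_b:=2a^{d+1}|b|^{2d+1}.
$$
Let $P_b$ be the distribution under $P_0$ of $(\tilde y,\tilde x,z)$, where
$$
\tilde x=x+(p_b-\rho_b)(z)\,\varepsilon(b),\qquad \tilde y=b\tilde x+\varepsilon(b).
$$
It is conditionally Gaussian with mean zero, and its slope at $b$ is exactly $p_b$. Its conditional covariance matrix is uniformly within $C\zeta_b$ of that under $P_0$.

Let $0<|b|\le b_n:=c_0\min\{1,(\sqrt n\,a^{d+1})^{-1/(2d+1)}\}$ for a small constant $c_0\le1$. Then $\zeta_b\le2c_0\min\{a,n^{-1/2}\}$. So $(P_b,b)$ satisfies Assumptions 1–3, and $\eta(P_b)\ge2\eta_0-C\zeta_b\ge\eta_0$. The Kullback–Leibler divergence between the two samples is at most $Cn\zeta_b^2$. By Pinsker's inequality their total variation distance is at most $1/4$ when $c_0$ is small.

Coverage under $P_b$ therefore implies $\Pr_{P_0}(b\in\mathcal C)\ge1/4$. Integrating over $b$, as in Pratt (1961), gives $\mathbb E_{P_0}\operatorname{len}(\mathcal C)\ge b_n/2$. ∎

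## Appendix D. Proof of Theorem 4

The coverage argument in Appendix B does not involve $s$, so $\Pr(\beta\in\widehat{\mathcal C})\to1$. By Lemma B.1, with probability tending to one $\widehat{\mathcal C}$ lies in the nonrandom set $E_n=\{b\in[-c,c]:G(b)\le2\kappa\delta_n\}$.

Suppose that, along a subsequence, $E_n$ cannot be covered by four closed intervals of length $2\epsilon$. Choose $b_1=\beta$ and $b_2,\dots,b_5\in E_n$ at mutual distances above $\epsilon$. Let $p_1=p^\circ$, let $p_j$ attain $G(b_j)$ for $j\ge2$, and write $\mathbf p=(p_1,\dots,p_5)$.

Let $\mathcal M$ be the compact convex set of symmetric $2\times2$ matrices with eigenvalues in $[c^{-1},c]$, and write $Q_M(t)=(1,-t)M(1,-t)'$. The conditional moments
$$
U_j=-\tfrac12Q_{M(z)}'(b_j)-p_j(z)Q_{M(z)}(b_j)
$$
satisfy $\|U_j\|_*\to0$. For each fixed polynomial $\psi$ in five variables, $\|\psi(\mathbf p)\|_A$ is bounded. So $\mathbb E[\psi(\mathbf p(z))U_j]\to0$ by (B.1).

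Pass to a subsequence along which $b_j\to b_j^\infty$ and $(\mathbf p(z),M(z))$ converges in distribution to some $(\mathbf p^\infty,M^\infty)$. All these variables are bounded. The limit of each $U_j$ is therefore orthogonal to every polynomial in $\mathbf p^\infty$, and so has mean zero given $\mathbf p^\infty$. Since $U_j$ is linear in $M$,
$$
\mathbf p^\infty=\Phi\big(\mathbb E[M^\infty\mid\mathbf p^\infty]\big),\qquad
\Phi(M)=\Big(-\frac{Q_M'(b_j^\infty)}{2Q_M(b_j^\infty)}\Big)_{j\le5}.
$$
Thus $\mathbf p^\infty$ lies in the compact set $\mathcal T=\Phi(\mathcal M)$, and $\mathbb E\operatorname{dist}(\mathbf p(z),\mathcal T)\to0$. The assumption on the distribution of $z_1$ gives
$$
\mathbb E\int_{-1}^1\operatorname{dist}\big(\mathbf p(u,z_{-1}),\mathcal T\big)\,du\to0.
\tag{D.1}
$$

By Assumption 2, eventually $\mathbb E\operatorname{Var}(p_1\mid z_{-1})\ge1/(2c)$. Since $|p_1|\le c$, this conditional variance is at least $1/(4c)$ with probability at least $1/(4c^3)$. On that event $p_1(\cdot,z_{-1})$ has oscillation at least $c^{-1/2}$ on $[-1,1]$. By Markov's inequality we can pick values of $z_{-1}$ in this event along which the integral in (D.1) tends to zero.

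The resulting polynomials $u\mapsto\mathbf p(u,z_{-1})$ have bounded degree and bounded coefficients. A subsequence converges to a vector of polynomials $\mathbf q$ with $q_1$ nonconstant and $\mathbf q(u)\in\mathcal T$ for every $u\in[-1,1]$. Write $\mathbf q(u)=\Phi(M_u)$. Lemma A.1 with $S=[-1,1]$ shows that the matrices $M_u$ are proportional. Then $\mathbf q$ is constant, a contradiction. ∎

## Appendix E. Proof of Theorem 5

Put $e=\eta+n^{-1/2}$, $\sigma^2=\mathbb E[\varepsilon^2\mid z]$ and $\gamma=\mathbb E[x\varepsilon\mid z]$. The slope is bounded, so if $e$ exceeds a small constant the first claim holds with $\bar\rho=0$.

Otherwise, the definition of $\eta$ provides a function $\omega$ and numbers $k_1,k_2$ with
$$
\|\sigma^2-k_1\omega\|_*+\|\gamma-k_2\omega\|_*\le Ce.
$$
Testing against the monomial $1$ gives $|k_1\mathbb E\omega|\ge1/(2c)$ and $|k_2\mathbb E\omega|\le C$. So $\bar\rho=k_2/k_1$ is bounded and $\|\gamma-\bar\rho\sigma^2\|_*\le Ce$. By Assumption 2, $\|(p^\circ-\bar\rho)\sigma^2\|_*\le Ce$. Inequality (B.3), with $b_1=\beta$, gives $\sup|p^\circ-\bar\rho|\le Ce$. This proves the first claim.

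For the second claim, Chebyshev's inequality gives
$$
\tilde\rho-\bar\rho=\frac{\mathbb E_n[\varepsilon_i(x_i-\bar\rho\varepsilon_i)]}{\mathbb E_n[\varepsilon_i^2]}=O_p(e).
$$
For a function $f$ let $L_i(f)=\sum_{j\ne i}h_{ij}f(z_j)\varepsilon_j$. Then
$$
\widehat\Pi_i-\widehat\Pi_i^I=L_i(\rho-\bar\rho)+(\bar\rho-\tilde\rho)L_i(1).
$$
Given the instruments, the errors are independent with mean zero and bounded variances. So both $\{n^{-1/2}\sum_i\varepsilon_iL_i(f)\}^2$ and $n^{-1}\sum_i\varepsilon_i^2L_i(f)^2$ have conditional expectation at most
$$
\frac Cn\sum_{i\ne j}h_{ij}^2f(z_j)^2\le C\,\mathbb E_n[f(z_j)^2].
$$
Taking $f=\rho-\bar\rho$ and $f=1$ completes the proof. ∎
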